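# A Short Analysis of Proportional Value Classification via Instance-Level Sensitivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning from label proportions (LLP) is the problem of training an instance-level classifier when labels are reported only as class frequencies within bags. Proportional value classification (PVC), introduced by Ma et al. (2026a), treats each frequency as a categorical target. Its main statistical guarantee is an estimation error of order $q\sqrt{dm^3/n}$, up to logarithms, for $q$ classes, $n$ bags of size $m$, and pseudo-dimension $d$. However, the proof relies on chaining, a packing theorem, and Lipschitz constants that are exponential in $m$. In this paper, we give a short, elementary proof. We differentiate the loss in one instance-level output, round the outputs to a grid, and compute one exponential moment. The argument also improves the bound: the factor $m^{3/2}$ becomes $m$ for the cross-entropy loss and disappears for the mean squared error loss. The two accompanying theorems on over-smoothing are proved in a few lines each.

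## 1 INTRODUCTION

Individual labels are often expensive or confidential, while aggregate statistics are easy to obtain. Learning from label proportions (LLP) is the weakly supervised problem that models this situation (Quadrianto et al., 2009). The learner sees bags of instances together with the frequency of each class in each bag, and must classify single instances.

A standard approach is *proportion matching* (Yu et al., 2014), which fits the mean prediction in a bag to the observed frequency. A model can meet this objective while giving every instance in the bag the same output, which is called over-smoothing. Ma et al. (2026a) address this with *proportional value classification* (PVC), which predicts the whole distribution of each class count. Their Theorems 1 and 2 describe the population minimizer. Their Theorem 3, which we take as the main theorem, bounds the estimation error of the empirical minimizer and accounts for most of their analysis.

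However, the proof of that theorem is long. It uses six lemmas and two corollaries, and it imports McDiarmid's inequality, a refined Dudley integral, and Haussler's packing bound. It also estimates the aggregation map and the loss separately, and each estimate can cost a factor exponential in the bag size.

We instead estimate their composition. The count distribution is affine in each instance-level output, so every partial derivative of the loss is bounded independently of the bag size. After this step, one grid and one exponential moment finish the proof.

This paper makes the following contributions:

- Methodologically, we prove the estimation error bound from Jensen's inequality, Markov's inequality, and Sauer's lemma, whose short proof is included. No result of Ma et al. (2026a) is used.
- Theoretically, we obtain explicit constants and a smaller power of the bag size for both losses. For the mean squared error loss, the outputs need not stay away from 0 and 1.
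- Additionally, we give brief proofs of the two over-smoothing theorems, so that all three theorems are covered.

## 2 PRELIMINARY

**Learning from label proportions.** A bag $\mathbf B=[\boldsymbol x_1,\dots,\boldsymbol x_m]\in\mathcal X^m$ has hidden labels $y_1,\dots,y_m\in\{1,\dots,q\}$. Observing its label proportions is equivalent to observing the counts $s_k=\sum_j\mathbb I(y_j=k)$. Write $Z=(\mathbf B,s_1,\dots,s_q)$. The training set $\mathcal D=(Z_1,\dots,Z_n)$ consists of i.i.d. copies of $Z$. Dependence inside a bag is arbitrary. For $f:\mathcal X\to[0,1]$, write $f(\mathbf B)=(f(\boldsymbol x_1),\dots,f(\boldsymbol x_m))$.

**Proportional value classification.** For $\boldsymbol u\in[0,1]^m$, let $Y_1,\dots,Y_m$ be independent Bernoulli variables with means $u_1,\dots,u_m$, and define the probability vector

$$P_{\boldsymbol u}(s)=\Pr(Y_1+\dots+Y_m=s),\qquad s\in\{0,\dots,m\}.\tag{1}$$

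Given a binary classifier $f_k$ for class $k$, the bag-level classifier in Eq. (14) of Ma et al. (2026a) is by definition $\boldsymbol g_k(\mathbf B)=P_{f_k(\mathbf B)}$, with indices shifted by one. The cross-entropy (CE) and mean squared error (MSE) losses are

$$\phi(\boldsymbol u,s)=-\log P_{\boldsymbol u}(s)\qquad\text{and}\qquad\phi(\boldsymbol u,s)=\|P_{\boldsymbol u}-\boldsymbol e_s\|_2^2,\tag{2}$$

respectively, where $\boldsymbol e_s$ is the one-hot vector at $s$. The risk of $\boldsymbol f=(f_1,\dots,f_q)$ is

$$R(\boldsymbol f)=\sum_{k=1}^q\mathbb E\,\phi(f_k(\mathbf B),s_k).\tag{3}$$

The empirical risk $\hat R$ replaces the expectation with the average over $\mathcal D$. Classifiers and learning rules are assumed measurable.

**Model class.** Let $\mathcal F$ be a class of functions from $\mathcal X$ to an interval $I\subseteq[0,1]$, with pseudo-dimension $d\geqslant1$. Thus $d$ is the largest number of pairs $(\boldsymbol x_i,t_i)$ on which the vector $(\mathbb I(f(\boldsymbol x_i)>t_i))_i$ takes every binary value as $f$ ranges over $\mathcal F$.

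Ma et al. (2026a, Appendix B.5) assume that all outputs lie in $[a,b]$ for constants $0<a\leqslant b<1$. We keep this assumption for CE, where it cannot be dropped (Example 2), and put $c=\min(a,1-b)$. We do not need it for MSE. The following notation treats both losses at once:

$$(I,\ T,\ K)=\begin{cases}\big([c,1-c],\ \ m\log(1/c),\ \ 1/c\big)&\text{for CE},\\[2pt] \big([0,1],\ \ 2,\ \ 4\big)&\text{for MSE}.\end{cases}\tag{4}$$

**The bound to be proved.** Let $\hat{\boldsymbol f}$ minimize $\hat R$ over $\mathcal F^q$, and let $\boldsymbol f^*\in\mathcal F^q$ be the optimal classifiers. Theorem 3 of Ma et al. (2026a) states that, for either loss and with probability at least $1-\delta$,

$$R(\hat{\boldsymbol f})-R(\boldsymbol f^*)\leqslant\bar{\mathcal O}_p\Big(q\sqrt{dm^3/n}\Big).\tag{5}$$

Here $a$, $b$, and $\delta$ are treated as constants, and logarithmic factors in $m$ and $n$ are suppressed.

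## 3 METHODOLOGY

This section has three parts. We bound the effect of one instance on the loss, use that bound to replace the model class with a finite set, and then state the three theorems.

### 3.1 Instance-Level Sensitivity

Fix $j$, and let $P^0$ and $P^1$ be the vectors obtained from $P_{\boldsymbol u}$ by setting $u_j$ to 0 and to 1. Neither depends on $u_j$. Conditioning on $Y_j$ gives

$$P_{\boldsymbol u}=(1-u_j)P^0+u_jP^1,\qquad\text{so}\qquad\partial_jP_{\boldsymbol u}=P^1-P^0,\tag{6}$$

where $\partial_j=\partial/\partial u_j$. This identity leads to the following lemma.

**Lemma 1.** *For either loss, all $\boldsymbol u,\boldsymbol v\in I^m$, and all $s\in\{0,\dots,m\}$,*

$$0\leqslant\phi(\boldsymbol u,s)\leqslant T\qquad\text{and}\qquad|\phi(\boldsymbol u,s)-\phi(\boldsymbol v,s)|\leqslant K\|\boldsymbol u-\boldsymbol v\|_1.$$

See Appendix B.1 for the proof. Lemma 1 is the only property of PVC that the estimation error bound needs. An example shows why it pays to differentiate in $\boldsymbol u$.

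**Example 1.** Take CE and $s=m$, so that $P_{\boldsymbol u}(m)=\prod_ju_j$ and $\phi(\boldsymbol u,m)=-\sum_j\log u_j$. At $\boldsymbol u=(c,\dots,c)$, the derivative of the loss in the bag-level probability has magnitude $c^{-m}$. Its derivative in each $u_j$ has magnitude only $1/c$.

### 3.2 Reducing the Model Class to a Finite Set

By Lemma 1, two classifiers whose outputs fall in the same cells of a fine grid have almost the same loss. The pseudo-dimension limits how many assignments of cells can occur. Put

$$N=(1+2Km^2n^2)^d.\tag{7}$$

**Lemma 2.** *For any $2n$ bags, there is a set $\mathcal C\subseteq\mathcal F$ of size at most $N$ with the following property. Every $f\in\mathcal F$ has a representative $f^\circ\in\mathcal C$ such that*

$$|\phi(f(\mathbf B),s)-\phi(f^\circ(\mathbf B),s)|\leqslant1/n$$

*for each of these bags $\mathbf B$ and every $s$.*

See Appendix B.2 for the proof. Only $\log N$ enters the final bound, so the fine grid costs only a logarithm.

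### 3.3 Theoretical Analysis

The theorems are numbered as in Ma et al. (2026a). Theorem 3 does not depend on the first two.

**Mitigation of over-smoothing.** We first show that aggregation loses only the order of the outputs.

**Theorem 1.** *For every $\boldsymbol u\in[0,1]^m$, the vector $P_{\boldsymbol u}$ determines the multiset $\{u_j\}_{j=1}^m$. In particular, $\boldsymbol g_k(\mathbf B)$ determines $\{f_k(\boldsymbol x_j)\}_{j=1}^m$.*

See Appendix B.3 for the proof. The next theorem, and only that theorem, uses the label model in Eq. (11) of Ma et al. (2026a): given $\mathbf B$, the indicators $\mathbb I(y_j=k)$ are independent with means $\eta_k(\boldsymbol x_j)=p(y_j=k\mid\boldsymbol x_j)$.

**Theorem 2.** *For either loss, let $\boldsymbol g_k^*$ minimize the risk for class $k$ over all maps from bags to probability vectors. Suppose the model is flexible enough that $\boldsymbol g_k^*(\mathbf B)=P_{f_k^*(\mathbf B)}$ for some $f_k^*:\mathcal X\to[0,1]$. Then, almost surely, $\{f_k^*(\boldsymbol x_j)\}_{j=1}^m=\{\eta_k(\boldsymbol x_j)\}_{j=1}^m$ as multisets. If the labels are deterministic, then almost surely $f_k^*(\boldsymbol x_j)\in\{0,1\}$ for every $j$.*

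See Appendix B.4 for the proof.

**Estimation error bound.** We now state the main result.

**Theorem 3.** *Fix any $\boldsymbol f^*\in\mathcal F^q$. Let $\hat{\boldsymbol f}\in\mathcal F^q$ be computed from $\mathcal D$ and satisfy $\hat R(\hat{\boldsymbol f})\leqslant\hat R(\boldsymbol f^*)$. For either loss and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R(\hat{\boldsymbol f})-R(\boldsymbol f^*)\leqslant qT\sqrt{\frac{8\big(d\log(1+2Km^2n^2)+\log(1/\delta)\big)}{n}}+\frac{2q}{n}.\tag{8}$$

*Proof Sketch (Appendix B.5 has the complete proof).* Compare the training set with an independent copy, and exchange corresponding bags at random. This turns the difference of losses into a sum with random signs. By Lemma 2, only $N$ classifiers matter, so the exponential moment of that sum is controlled by $N$ products of hyperbolic cosines. Convexity combines the $q$ classes, and Markov's inequality gives Eq. (8). □

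Empirical risk minimization over $\mathcal F^q$ satisfies the hypothesis. So does minimization over any subset containing $\boldsymbol f^*$, such as classifiers with shared representation layers. Substituting Eq. (4), with $c$ and $\delta$ fixed, gives

$$R(\hat{\boldsymbol f})-R(\boldsymbol f^*)\leqslant\begin{cases}O\Big(qm\sqrt{d\log(2mn)/n}\Big)&\text{for CE},\\[4pt] O\Big(q\sqrt{d\log(2mn)/n}\Big)&\text{for MSE}.\end{cases}\tag{9}$$

Both cases imply Eq. (5). Up to logarithms, they improve it by factors of $m^{1/2}$ and $m^{3/2}$, respectively.

## 4 DISCUSSION

We compare the two proofs of the main theorem and then examine the limits of the CE bound.

### 4.1 Comparison of the Proofs

The original proof has three stages, and each becomes simpler here.

First, it uses the Lipschitz constant $2^{2m}$ for the aggregation and $a^{-m}$ for CE. Their logarithms produce an extra factor $\sqrt m$. Lemma 1 replaces both estimates with the derivative in Eq. (6).

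Second, it invokes Haussler's (1995) packing bound, converts $L_1$ covers to $L_2$ covers, and evaluates a Dudley integral. These tools serve to save logarithmic factors, which Eq. (5) suppresses anyway. The single grid in Lemma 2 is enough.

Third, it bounds an expected Rademacher complexity and then applies McDiarmid's inequality. One exponential moment does both jobs here. The original concentration step also treats the $q$ class-wise datasets as independent, although they contain the same bags. That gives $\sqrt q$ in place of $q$ in its confidence term, which does not affect Eq. (5). Our proof needs no such independence.

### 4.2 Sharpness Analysis

**Example 2 (CE needs the range assumption).** Let $m=1$ and $q=2$. Let $x$ be uniform on $[0,1]$, with $y=1$ exactly when $x>1/2$. Let $\mathcal F$ consist of the functions $\mathbb I(x>t)$ and $\mathbb I(x\leqslant t)$, so that $d=2$ and the optimal risk is zero. Let $\hat t$ be the largest training point not exceeding $1/2$, or 0 if there is none. The pair $(\mathbb I(x>\hat t),\mathbb I(x\leqslant\hat t))$ has zero empirical risk. Almost surely $\hat t<1/2$, so its CE risk is infinite.

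**Example 3 (Theorem 3 needs the factor $m$ for CE).** Let $q=2$, $\mathcal X=\{1,2\}$, and $y=x$. Each bag consists of $m$ copies of one point, which is 1 with probability $1/2+1/(2\sqrt n)$. Let $\mathcal F$ consist of the constants $c$ and $1-c$, with $c<1/2$. The best pair is $\boldsymbol f^*=(1-c,c)$. If most training bags contain the point 2, the empirical minimizer is $(c,1-c)$, whose excess risk is

$$\frac{2m}{\sqrt n}\log\frac{1-c}{c}.$$

By the central limit theorem, the probability of this event tends to $\Phi(-1)>0.15$, where $\Phi$ is the standard normal distribution function. Here $\mathcal F$ does not contain the true posteriors, so the example does not exclude faster rates for classes that do.

## 5 CONCLUSION

We gave an elementary proof of the estimation error bound for PVC. Bounding the sensitivity of the loss to one instance reduces the problem to a finite set of classifiers, and one exponential moment completes the argument. The resulting bound is explicit and has a smaller power of the bag size. Like the original, it concerns the bag-level risk. Instance-level accuracy under dependent bags is a separate question that we have not addressed.

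# A RELATED WORK

The closest work is Ma et al. (2026a), to whom PVC and the original forms of the three theorems are due. We know of no other proof of Eq. (5), and Table 1 compares theirs with ours. Shukla et al. (2023) studied the binary count likelihood earlier. Ma et al. (2026b) prove a Rademacher bound for a different objective, moment matching, assuming exchangeable instances and a bounded Lipschitz loss.

Several works pass from instance-level to bag-level complexity. Sabato & Tishby (2012) transfer covers through a Lipschitz aggregation by pooling the instances of all bags, and Lemma 2 follows that idea. Yu et al. (2014) give a covering argument for proportion matching. Wang et al. (2023) obtain Lipschitz constants for weighted model counts from bounded gradients, which is close to the MSE case of Lemma 1. One could also combine Lemma 1 with the vector contraction inequality of Maurer (2016). That route would additionally need a Rademacher bound in terms of $d$ and a concentration inequality.

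The individual tools we use are classical, and our contribution is their combination into a shorter and sharper analysis of PVC. Eq. (6) is the usual recursion for count probabilities, which also underlies the dynamic program of Shukla et al. (2023). Counting grid patterns through the pseudo-dimension is standard (Anthony & Bartlett, 2009, Chapter 12). The counting lemma is that of Sauer (1972), in the form due to Pajor (1985). The independent second sample comes from Vapnik & Chervonenkis (1971). Exponential moments over exchanges appear in Catoni (2004) and Steinke & Zakynthinou (2020).

Our proofs of Theorems 1 and 2 keep the strategy of Ma et al. (2026a), which rests on the factorization of the Poisson binomial generating function (see Tang & Tang, 2023). We change variables so that the roots are $u_j$ instead of $1-1/u_j$. This covers $u_j=0$, which occurs with deterministic labels. We also replace Lagrange multipliers with the standard formulas for the excess risk of the two losses.

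Table 1: The two proofs of the estimation error bound.

| Proof | No chaining or packing theorem | No McDiarmid inequality | Classes may share bags | MSE outputs may reach 0 and 1 | Power of $m$ (CE, MSE) |
|---|---|---|---|---|---|
| Ma et al. (2026a) | ✗ | ✗ | ✗ | ✗ | $3/2,\ 3/2$ |
| This paper | ✓ | ✓ | ✓ | ✓ | $1,\ 0$ |

# B PROOF

## B.1 PROOF OF LEMMA 1

**Cross-entropy loss.** Every binary sequence has probability at least $c^m$. Hence $c^m\leqslant P_{\boldsymbol u}(s)\leqslant1$ and $0\leqslant\phi\leqslant m\log(1/c)$. Since $u_j\geqslant c$ and $1-u_j\geqslant c$, Eq. (6) gives

$$|\partial_j\phi|=\frac{|P^1(s)-P^0(s)|}{(1-u_j)P^0(s)+u_jP^1(s)}\leqslant\frac1c.$$

**MSE loss.** The entries of $P_{\boldsymbol u}-\boldsymbol e_s$ lie in $[-1,1]$. Hence $0\leqslant\phi\leqslant\|P_{\boldsymbol u}-\boldsymbol e_s\|_1\leqslant2$, and Eq. (6) gives

$$|\partial_j\phi|=2\,|\langle P_{\boldsymbol u}-\boldsymbol e_s,\,P^1-P^0\rangle|\leqslant2\|P^1-P^0\|_1\leqslant4.$$

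In both cases $|\partial_j\phi|\leqslant K$ on $I^m$. Integrating along the segment from $\boldsymbol u$ to $\boldsymbol v$ proves the second inequality. □

## B.2 PROOF OF LEMMA 2

Let $\varepsilon=1/(Kmn)$. The *pattern* of $f$ is the list of bits $\mathbb I(f(\boldsymbol x)>t)$, where $\boldsymbol x$ runs over the $2mn$ instances and $t$ runs over the multiples of $\varepsilon$ in $(0,1]$. It has $M\leqslant2Km^2n^2$ bits. Let $\mathcal C$ contain one function for each pattern that occurs. Two functions with the same pattern differ by at most $\varepsilon$ at each instance. By Lemma 1, their losses on each bag differ by at most $Km\varepsilon=1/n$.

It remains to count the patterns. This is Sauer's lemma, and we recall its proof. A nonempty family $V\subseteq\{0,1\}^M$ *shatters* a set of coordinates if it realizes every assignment on that set. We show by induction on $|V|$ that $V$ shatters at least $|V|$ sets. A single vector shatters the empty set. Otherwise, split $V$ into nonempty parts $V_0,V_1$ according to some coordinate $i$. A set shattered by either part omits $i$ and is shattered by $V$. If both parts shatter it, then $V$ also shatters its union with $\{i\}$. Thus $V$ shatters at least $|V_0|+|V_1|$ sets.

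By the definition of $d$, the patterns shatter only sets of size at most $d$. There are at most $(1+M)^d$ such sets, so $|\mathcal C|\leqslant N$. □

## B.3 PROOF OF THEOREM 1

By independence of the $Y_j$, for every real $t$,

$$\prod_{j=1}^m(t-u_j)=\mathbb E\prod_{j=1}^m(t-Y_j)=\sum_{s=0}^mP_{\boldsymbol u}(s)\,(t-1)^s\,t^{m-s}.$$

Thus $P_{\boldsymbol u}$ determines a polynomial whose roots, with multiplicity, are $u_1,\dots,u_m$. □

## B.4 PROOF OF THEOREM 2

Given $\mathbf B$, the count $s_k$ has distribution $\boldsymbol p=P_{\eta_k(\mathbf B)}$. The conditional risk of predicting $\boldsymbol p$ is at most $\log(m+1)$ for CE and at most 2 for MSE, so this predictor has finite risk. Predicting $\boldsymbol g$ instead adds $\mathrm{KL}(\boldsymbol p\,\|\,\boldsymbol g)$ or $\|\boldsymbol p-\boldsymbol g\|_2^2$ to the conditional risk. Both are positive unless $\boldsymbol g=\boldsymbol p$.

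Optimality therefore forces $P_{f_k^*(\mathbf B)}=P_{\eta_k(\mathbf B)}$ almost surely, and Theorem 1 gives the equality of multisets. With deterministic labels, every $\eta_k(\boldsymbol x_j)$ is 0 or 1, and hence so is every $f_k^*(\boldsymbol x_j)$. □

## B.5 PROOF OF THEOREM 3

Write $\Delta=R(\hat{\boldsymbol f})-R(\boldsymbol f^*)$, fix $\lambda>0$, and let $(Z_1',\dots,Z_n')$ be an independent copy of $\mathcal D$. For $f\in\mathcal F$, define

$$h_k(f,Z)=\phi(f(\mathbf B),s_k)-\phi(f_k^*(\mathbf B),s_k),\qquad w_{k,i}(f)=h_k(f,Z_i')-h_k(f,Z_i).$$

Lemma 1 gives $|w_{k,i}(f)|\leqslant2T$. Put $W_k=\sum_{i=1}^nw_{k,i}(\hat f_k)$. Then

$$\mathbb E\Big[\sum_{k=1}^qW_k\,\Big|\,\mathcal D\Big]=n\Delta-n\big(\hat R(\hat{\boldsymbol f})-\hat R(\boldsymbol f^*)\big)\geqslant n\Delta.$$

Jensen's inequality, applied to the conditional expectation and to the average over $k$, yields

$$\mathbb E\,e^{\lambda n\Delta/q}\leqslant\frac1q\sum_{k=1}^q\mathbb E\,e^{\lambda W_k}.\tag{10}$$

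For $\boldsymbol\sigma\in\{-1,+1\}^n$, exchange $Z_i$ and $Z_i'$ whenever $\sigma_i=-1$, and let $\hat{\boldsymbol f}^{\boldsymbol\sigma}$ be the classifiers computed from the resulting training set. The exchange preserves the joint distribution of the two samples and multiplies each function $w_{k,i}$ by $\sigma_i$. Averaging over uniform $\boldsymbol\sigma$ gives

$$\mathbb E\,e^{\lambda W_k}=\mathbb E\,\mathbb E_{\boldsymbol\sigma}\exp\Big(\lambda\sum_{i=1}^n\sigma_iw_{k,i}(\hat f_k^{\boldsymbol\sigma})\Big).\tag{11}$$

Now fix both samples, and take $\mathcal C$ from Lemma 2 for their $2n$ bags. This set does not depend on $\boldsymbol\sigma$. Replacing $\hat f_k^{\boldsymbol\sigma}$ with its representative changes each $w_{k,i}$ by at most $2/n$. Bounding the representative's term by the sum over all of $\mathcal C$, we obtain

$$\begin{aligned}\mathbb E_{\boldsymbol\sigma}\exp\Big(\lambda\sum_{i=1}^n\sigma_iw_{k,i}(\hat f_k^{\boldsymbol\sigma})\Big)&\leqslant e^{2\lambda}\sum_{f\in\mathcal C}\mathbb E_{\boldsymbol\sigma}\exp\Big(\lambda\sum_{i=1}^n\sigma_iw_{k,i}(f)\Big)\\&=e^{2\lambda}\sum_{f\in\mathcal C}\prod_{i=1}^n\cosh\big(\lambda w_{k,i}(f)\big)\\&\leqslant Ne^{2\lambda+2n\lambda^2T^2},\end{aligned}\tag{12}$$

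where the last step uses $\cosh x\leqslant e^{x^2/2}$.

Eqs. (10)–(12) show that $\mathbb E\,e^{\lambda n\Delta/q}\leqslant Ne^{2\lambda+2n\lambda^2T^2}$. By Markov's inequality, with probability at least $1-\delta$,

$$\frac{\Delta}{q}\leqslant\frac{\log(N/\delta)}{\lambda n}+2\lambda T^2+\frac2n.$$

For $\lambda=\sqrt{\log(N/\delta)/(2nT^2)}$, the right side equals $T\sqrt{8\log(N/\delta)/n}+2/n$. Substituting $N$ from Eq. (7) gives Eq. (8). □
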